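# Lossless Convexification of Non-Convex State Constraints for Linear Systems with Symmetry

Claude

*Autonomous unpublished manuscript*

**Abstract**

We study finite horizon optimal control of linear systems under non-convex state constraints. The dynamics commute with a compact group. The cost and the constraints are convex in the invariant second moments of the state and control, and monotone in the control moment. This class includes spherical keep-out zones, minimum speeds and passive safety constraints. We prove that a semidefinite relaxation is lossless whenever some orbit of the group spans the state space, for every initial state and however long the constraints are active. For a controllable system, this condition is also necessary for the whole class to be lossless. For $r$ state vectors in $\mathbb R^d$ it reads $d\ge r$, and a basic version of the problem changes at this threshold from polynomial time approximable to NP-hard. For the double integrator with position constraints and a cost convex in the squared thrust, we also allow a nonzero lower thrust bound, and we replace the symmetry of the obstacles by a separation condition. In particular, minimum energy soft landing over non-convex terrain that obeys an explicit curvature bound is solved exactly by one convex problem.

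## 1 Introduction

The subject of this paper is the exact solution, by convex optimization, of optimal control problems whose set of feasible *states* is not convex. A planetary lander must clear the hills around its target, a spacecraft must stay outside a sphere around the vehicle it approaches, and an aircraft must stay above its stall speed. Açıkmeşe and Blackmore [1] showed that a convex hole in the set of feasible controls can be filled without changing the optimal solution. A hole in the state space cannot simply be filled, because the optimal trajectory would then pass through it.

We relax the problem to a convex one in the second moments of the state and control, averaged over a symmetry group of the data. Theorem 2 shows that, if some orbit of the group spans the state space, the state moments of *every* relaxed trajectory are reproduced at all times by a single true trajectory with no larger control moment. This gives lossless convexification under a monotonicity condition, without assumptions on controllability, transversality or junction times (Corollary 1). The orbit condition is sharp (Corollary 1 and Theorem 3).

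We then consider a double integrator with position constraints and the annular thrust constraint of [1]. Theorem 4 convexifies both constraints together for symmetric obstacles. Theorem 5 does so for any number of obstacles placed without symmetry, provided that their centers are separated from two coasting arcs. This covers landing over gently curved non-convex terrain (Corollary 3). In these results the cost must be convex in $\|u\|^2$. Minimum time is obtained from a monotone sequence of convex problems (Corollary 4). The fuel cost $\int\|u\|\,dt$ is only minimized to within a constant factor (Remark 3).

The extensions of [1] to active state constraints, such as [12,19], take those constraints to be convex. In [4] further non-convexities are allowed, but only the control set is convexified. The survey [16] describes convex state constraints as a working assumption of the theory. Semidefinite relaxations of obstacle avoidance are used in [10,15]. The closest work is that of Graesdal, Amice, Parrilo and Tedrake [10]. They show, for polynomial paths among spheres, that the relaxation solves a planning problem in a higher dimensional space, and is tight exactly when the added dimensions do not lower the cost. Our results identify classes of problems for which this is known before solving. The moment equations that we use come from covariance steering [6,14], and group averaging is standard in semidefinite programming [9]. Relations between exactness and dimension are classical in distance geometry [3], where the basic bound grows with the number of constraints. Here there is a continuum of constraints, and the bound depends only on the state space.

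We use the following notation: $\|\cdot\|$ is the Euclidean norm of a vector or the Frobenius norm of a matrix; $P\succeq0$ and $P\succ0$ mean that $P$ is symmetric positive semidefinite and positive definite; $P^{1/2}$ and $P^+$ are the semidefinite square root and the pseudoinverse; $\otimes$ is the Kronecker product; $e_i$ is the $i$th coordinate vector; $O(d)$ is the orthogonal group; a.e. refers to Lebesgue measure in time.

## 2 Problem Formulation

Let a compact group $G$ act on $\mathbb R^n$ and $\mathbb R^m$ by orthogonal matrices. A matrix between these spaces is *equivariant* if it commutes with the actions. Equivariance is preserved by products, transposes and inverses, and by square roots and pseudoinverses of semidefinite matrices. For vectors $a,b$ in either space, define
$$[a,b]:=\int_G(\omega a)(\omega b)^T\,d\omega ,$$
where $d\omega$ is the Haar probability measure. This matrix is equivariant and bilinear in $(a,b)$. For equivariant $P_1,P_2$,
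$$[P_1a,P_2b]=P_1[a,b]P_2^T,\qquad [a,a]\succeq0,\qquad \operatorname{tr}[a,a]=\|a\|^2. \tag{1}$$
Also, $[a,a]\succ0$ if and only if the orbit of $a$ spans the space.

**Original Optimal Control Problem (OCP)**
$$\begin{aligned}\min_u\ \ & h\big([x(t_f),x(t_f)]\big)+\int_0^{t_f}\ell\big(t,M_{x,u}(t)\big)\,dt\quad\text{s.t.}\\ &\dot x=A(t)x+B(t)u,\qquad M_{x,u}(t)\in\mathcal K(t)\quad\text{a.e.},\\ &x(0)=x_0,\qquad [x(t_f),x(t_f)]\in\mathcal E,\end{aligned}\tag{2}$$
where
$$M_{x,u}:=\begin{pmatrix}[x,x]&[x,u]\\ [u,x]&[u,u]\end{pmatrix}.$$
Here $u\in L^2$, and $A,B$ are bounded, measurable and equivariant. The sets $\mathcal K(t)$ and $\mathcal E$ are closed and convex. The real function $h$ is convex, and the real function $\ell\ge0$ is measurable in $t$ and convex in $M$. The final time is fixed, except in Corollary 4.

An invariant quadratic form in $(x,u)$ with matrix $C$ equals $\operatorname{tr}(CM_{x,u})$, whatever its signature. Hence the constraints in (2) are in general not convex in $x$.

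The main case is that of *vector problems*. In these, $x=(x_1,\dots,x_r)$ and $u=(u_1,\dots,u_s)$ consist of vectors in $\mathbb R^d$, the group $G=O(d)$ acts on all of them simultaneously, and
$$A=A_0\otimes I_d,\qquad B=B_0\otimes I_d .$$
The equivariant matrices are those of the form $P\otimes I_d$, and $M_{x,u}=\frac1d\,\Gamma\otimes I_d$, where $\Gamma$ is the Gram matrix of the $r+s$ vectors. For vector problems we identify moments with Gram matrices in this way. A fixed vector, such as gravity or a target, is included as a state vector with zero derivative. We call it a *reference vector*.

## 3 Main Technical Result

The central result, Theorem 2, concerns the following convex problem.

**Relaxed Optimal Control Problem (RCP)**
$$\begin{aligned}\min_M\ \ & h(Q(t_f))+\int_0^{t_f}\ell(t,M(t))\,dt\quad\text{s.t.}\\ &M(t)\in\mathcal K(t)\ \text{ a.e.},\qquad Q(t_f)\in\mathcal E,\end{aligned}\tag{3}$$
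where $M$ ranges over *moment trajectories*. These are the integrable, equivariant matrix functions, with $Q$ absolutely continuous, that satisfy
$$M=\begin{pmatrix}Q&S\\ S^T&R\end{pmatrix}\succeq0,\qquad \dot Q=AQ+QA^T+BS^T+SB^T\ \text{ a.e.},\qquad Q(0)=[x_0,x_0]. \tag{4}$$

For a vector problem, $M$ has size $r+s$, and the RCP does not change when $\mathbb R^d$ is embedded in a larger space. For example, let $\dot p=v$ and $\dot v=u$, with one reference vector $a$. Then $M$ is $4\times4$, $Q_{aa}$ is constant, and
$$\dot Q_{pp}=2Q_{pv},\quad \dot Q_{pv}=Q_{vv}+S_p,\quad \dot Q_{vv}=2S_v,\quad \dot Q_{pa}=Q_{va},\quad \dot Q_{va}=S_a .$$
The keep-out constraint $\|p\|\ge1$ becomes $Q_{pp}\ge1$.

**Definition 1** *Let $\mathcal F_O$ and $\mathcal F_R$ be the feasible sets of the OCP and the RCP, and let $J_O^*$ and $J_R^*$ be the infima of their costs. The RCP is* lossless *if for every element of $\mathcal F_R$ there is an element of $\mathcal F_O$ whose cost is no greater.*

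This asks more than the usual definition, which concerns only optimal solutions.

**Theorem 1** *(i) If $(x,u)\in\mathcal F_O$, then $M_{x,u}\in\mathcal F_R$, with the same cost. (ii) If the RCP is lossless, then $J_O^*=J_R^*$, and the element of $\mathcal F_O$ associated with an optimal solution of the RCP is globally optimal for the OCP.*

**Proof:** Differentiating $[x,x]$ and using (1) gives (4), which proves (i). Thus $J_R^*\le J_O^*$, and (ii) follows from Definition 1. ∎

We need two conditions and a lemma.

**Condition 1** *Some orbit of $G$ spans $\mathbb R^n$.*

**Condition 2** *Let $M\in\mathcal K(t)$, and let $\hat M\succeq0$ be an equivariant matrix obtained from $M$ by replacing $R$ with some $\hat R\preceq R$. Then $\hat M\in\mathcal K(t)$ and $\ell(t,\hat M)\le\ell(t,M)$.*

**Lemma 1** *Under Condition 1, for every $x_0$ there is a vector $\hat x$ with $[\hat x,\hat x]=I$ and $[x_0,x_0]^{1/2}\hat x=x_0$.*

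**Proof:** The polynomial $x\mapsto\det[x,x]$ is not identically zero. Hence there are $x^i\to x_0$ with $Q_i:=[x^i,x^i]\succ0$. By (1), the vectors $\hat x^i=Q_i^{-1/2}x^i$ satisfy $[\hat x^i,\hat x^i]=I$ and $\|\hat x^i\|^2=n$. Any limit point has the stated properties, because the square root is continuous. ∎

**Remark 1** *On Condition 1:* For a vector problem, the condition says that some $r$ vectors in $\mathbb R^d$ are linearly independent, that is,
$$d\ge r.$$
In general it is decided, with probability one, by the rank of $[x,x]$ at a Gaussian random point. Finite groups are allowed. For instance, the cyclic shifts of $\mathbb R^n$ satisfy it, which covers circulant systems.

**Remark 2** *On Condition 2:* It places no restriction on how the data depend on $Q$ and $S$. It holds for upper bounds on control magnitudes and for costs that increase with them. It cannot simply be omitted: for $\dot x=u$, the constraints $\|x\|=0$ and $\|u\|=1$ are incompatible, while their relaxation is feasible when $x_0=0$. Lower bounds on the control are treated in Theorems 4 and 5.

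**Theorem 2** *Suppose that Condition 1 holds. For every $x_0$ and every moment trajectory $M$, there is a control $u\in L^2$ whose trajectory from $x_0$ satisfies*
$$[x,x]=Q\ \text{ for all }t,\qquad [x,u]=S\ \text{ and }\ [u,u]=S^TQ^+S\preceq R\ \text{ a.e.} \tag{5}$$
*Moreover, $u=S^TQ^+x$ a.e.*

**Proof:** We make $Q$ nonsingular, realize it by linear feedback, and pass to a limit.

Let $R_0=S^TQ^+S$. By the generalized Schur complement criterion, $R_0\preceq R$, and $M$ stays semidefinite when $R$ is replaced by $R_0$.

Let $\dot\Phi=A\Phi$ with $\Phi(0)=I$. This matrix is invertible and equivariant. For $\varepsilon>0$ set
$$Q_\varepsilon=Q+\varepsilon\Phi\Phi^T\succ0,\qquad K_\varepsilon=S^TQ_\varepsilon^{-1}.$$
The gain $K_\varepsilon$ is integrable and equivariant. The matrix $Q_\varepsilon$ satisfies the differential equation in (4) with the same $S$. Since $S^T=K_\varepsilon Q_\varepsilon$, it solves
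$$\dot P=(A+BK_\varepsilon)P+P(A+BK_\varepsilon)^T. \tag{6}$$

With $\hat x$ from Lemma 1, define
$$\dot x_\varepsilon=(A+BK_\varepsilon)x_\varepsilon,\qquad x_\varepsilon(0)=Q_\varepsilon(0)^{1/2}\hat x,\qquad u_\varepsilon=K_\varepsilon x_\varepsilon. \tag{7}$$
Then $x_\varepsilon(0)\to x_0$ as $\varepsilon\to0$. By (1), $[x_\varepsilon,x_\varepsilon]$ also solves (6), with initial value $Q_\varepsilon(0)$. Uniqueness for (6), followed by (1), gives
$$[x_\varepsilon,x_\varepsilon]=Q_\varepsilon,\qquad [x_\varepsilon,u_\varepsilon]=S,\qquad [u_\varepsilon,u_\varepsilon]=S^TQ_\varepsilon^{-1}S\preceq R_0. \tag{8}$$
The last inequality is the Schur complement criterion for the semidefinite matrix with blocks $Q_\varepsilon,S,R_0$.

Taking traces in (8) gives $\|u_\varepsilon\|^2\le\operatorname{tr}R$. Hence $u_\varepsilon$ converges weakly in $L^2$ to some $u$ along a sequence $\varepsilon\to0$. By variation of constants and equicontinuity, $x_\varepsilon$ converges uniformly to the trajectory $x$ of $u$ from $x_0$. The first two identities of (8) pass to the limit, so $[x,x]=Q$ and $[x,u]=S$.

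For each vector $c$, the function $u\mapsto c^T[u,u]c$ is a convex quadratic. Thus $\{u\in L^2:[u,u]\preceq R_0\text{ a.e.}\}$ is convex and closed, and hence weakly closed. It follows that $[u,u]\preceq R_0$ a.e.

Finally, with $K=S^TQ^+$, (1) gives
$$0\preceq[u-Kx,\,u-Kx]=[u,u]-R_0\preceq0 .$$
Therefore $u=Kx$ and $[u,u]=R_0$ a.e. ∎

The gain $S^TQ^{-1}$ is the one used in covariance steering [6,14], where constraints hold only on average over an ensemble. Here the ensemble is the orbit of one trajectory. Invariant quantities are constant on it, so each member satisfies the constraints. It is essential to allow singular $Q$, because reaching a prescribed target makes the state vectors dependent.

## 4 Convexification of the OCP

We first apply Theorem 2 under Condition 2 and show that Condition 1 is sharp. We then treat two cases in which these conditions fail.

**Corollary 1** *Under Conditions 1 and 2, the RCP is lossless. Conversely, suppose that $\{A(\cdot),B(\cdot)\}$ is controllable on $[0,t_f]$ and that the RCP is lossless for all $x_0,h,\ell,\mathcal K,\mathcal E$ satisfying Condition 2. Then Condition 1 holds.*

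**Proof:** The first claim follows from (5) and Condition 2.

For the converse, take $x_0=0$, zero cost, no path constraint and $\mathcal E=\{I\}$. Let $(x^i,u^i)$ steer $0$ to $e_i$. Then $\sum_iM_{x^i,u^i}$ is a moment trajectory with $Q(t_f)=\sum_i[e_i,e_i]=I$. Hence the OCP is feasible. Its final state satisfies $[x,x]=I$, so its orbit spans $\mathbb R^n$. ∎

Theorem 2 also certifies solutions found by local methods. Related statements for finite dimensional semidefinite programs are in [5].

**Corollary 2** *Consider a vector problem with $d=r$ that satisfies Condition 2. Let $(x^*,u^*)\in\mathcal F_O$ have finite cost and be locally optimal in the $L^2$ norm of the control. If $x_1^*(t),\dots,x_r^*(t)$ are linearly independent for every $t\in[0,t_f)$, then $(x^*,u^*)$ is globally optimal.*

**Proof:** Let $M^*=M_{x^*,u^*}$, and suppose that some $M\in\mathcal F_R$ has lower cost. For $\theta\in(0,1]$, the trajectory $(1-\theta)M^*+\theta M$ is feasible and also has lower cost. So does its realization $(x^\theta,u^\theta)$ from Theorem 2, and
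$$\limsup_{\theta\to0}\|u^\theta\|_{L^2}\le\|u^*\|_{L^2}. \tag{9}$$

Let $u$ be a weak limit along a sequence $\theta\to0$, with trajectory $x$. Let $X$ and $U$ have the vectors $x_i$ and $u_i$ as rows. As in Theorem 2, $XX^T=Q^*$ and $XU^T=S^*$. On $[0,t_f)$ the square matrix $X$ is invertible, so $U=S^{*T}(Q^*)^{-1}X$. The pair $(x^*,u^*)$ obeys the same feedback law from the same initial state, and hence $u=u^*$. By (9) the convergence is strong, which contradicts local optimality. ∎

The threshold $d=r$ is not particular to this relaxation. Consider vector problems on $[0,1]$ with constant $A_0,B_0$ and $\|u(t)\|\le1$. Impose finitely many constraints $\operatorname{tr}(C_jQ)\le c_j$ on the Gram matrix of the state vectors, each either at all times or at $t=1$. All data are rational. Let $\nu^*$ be the infimum, over controls, of the largest value of $\operatorname{tr}(C_jQ)-c_j$ at the relevant times. Let $L\ge2$ bound $e^{\|A_0\|}$, $\|B_0\|$, $\|x_0\|$ and all $\|C_j\|$.

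**Theorem 3** *For $d\ge r$, the number $\nu^*$ can be computed to accuracy $\varepsilon$ in time polynomial in the input length, $L$ and $1/\varepsilon$. For $d=r-1$, with $r$ part of the input, this task is NP-hard even when $L$ and $1/\varepsilon$ are $O(d)$.*

**Proof:** Let $d\ge r$. By Theorem 2, $\nu^*$ is unchanged when $\mathbb R^d$ is embedded in $\mathbb R^{d+Ns}$. In that space, use the Euler scheme
$$X_{i+1}=X_i+N^{-1}(A_0X_i+B_0U_i),\qquad \|U_i\|\le1,\qquad 0\le i<N .$$
The admissible sequences $(U_i)$ are exactly the interval averages of admissible controls. For such a control and its averages, Gronwall's inequality gives $\|X(t)-X_i\|\le\operatorname{poly}(L)/N$ when $|t-i/N|\le1/N$, independently of the dimension. Thus the discrete optimal value is within $\operatorname{poly}(L)/N$ of $\nu^*$.

Stack the $U_i$ into a matrix $(Y\ \ Y')$, where $Y$ has $d$ columns and $Y'$ has $Ns$ columns. Set $Z=YY^T+Y'Y'^T$. Each $X_iX_i^T$ is affine in $(Y,Z)$. The attainable pairs are exactly those for which $Z\succeq YY^T$ and each diagonal $s\times s$ block of $Z$ has trace at most one. This convex set contains the ball of radius $1/(8s)$ about $(0,I/(2s))$ and lies in a ball of radius $2N$. The ellipsoid method [11] minimizes a maximum of affine functions over it, to accuracy $\varepsilon/2$, in polynomial time. Taking $N=\operatorname{poly}(L)/\varepsilon$ proves the first claim.

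For the second claim, recall that deciding whether a graph $(V,E)$ has a cut of size at least $k$ is NP-complete [8]. Let $d=|V|+|E|$. Take the reference vectors $e_1,\dots,e_d$ and one moving vector $p=(z,y)\in\mathbb R^V\times\mathbb R^E$, with $\dot p=2d\,u$ and $p(0)=0$. Then $r=d+1$. Impose at $t=1$
$$|z_i|\le1,\qquad |y_{ij}-z_i+z_j|\le0\quad(ij\in E),\qquad \|p\|^2\ge|V|+4k .$$
These are linear inequalities in $Q$. A cut of size at least $k$ gives $\nu^*\le0$.

Conversely, suppose that all violations are at most $\delta=1/(10d)$. Clip $z$ to $z'\in[-1,1]^V$, and set $y'_{ij}=z'_i-z'_j$. The coordinates of $p'=(z',y')$ have modulus at most $2$ and differ from those of $p$ by at most $3\delta$. Hence
$$\|p'\|^2\ge|V|+4k-\delta-21d\delta>|V|+4(k-1).$$
The left side is convex in $z'$, so the same inequality holds at some vertex of the cube. That vertex is a cut of size at least $k$. Accuracy $\delta/3$ therefore decides the cut problem. ∎

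We now add the thrust constraint of [1]. Consider the *vehicle problem* in $\mathbb R^d$:
$$\begin{aligned}\min_u\ \ &\int_0^{t_f}\ell_0(\|u\|^2)\,dt\quad\text{s.t.}\\ &\ddot p=u+w(t),\qquad \rho_1\le\|u\|\le\rho_2,\qquad p(t)\in\mathcal P(t)\quad\text{a.e.},\\ &(p,\dot p)(0)=(p_0,v_0),\qquad (p,\dot p)(t_f)=(p_f,v_f).\end{aligned}\tag{10}$$
Here $\ell_0\ge0$ is convex, $0\le\rho_1\le\rho_2<\infty$, and $w$ is bounded and measurable. There are independent reference vectors $a_1,\dots,a_k$ whose span contains $p_f$, $v_f$ and every $w(t)$, and
$$\mathcal P(t)=\{p:\ (\|p\|^2,a_1^Tp,\dots,a_k^Tp)\in\mathcal C(t)\},$$
with $\mathcal C(t)$ closed and convex. The initial state is arbitrary.

This is a vector problem with $r=k+2$. Its RCP contains the constraint $\rho_1^2\le R\le\rho_2^2$, so $R$ plays the role of the slack variable in [1]. Theorem 2 only gives $\|u\|^2\le R$. The next lemma lets us use the remaining thrust to move away from the obstacles. It is a special case of the Markov–Krein construction [13]. One-sided corrections of this kind are used in [2].

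**Lemma 2** *Consider an interval $[t_1,t_2]$.*

*(i) Let $\alpha\le0\le\beta$ be bounded and measurable. There are a subinterval $\mathcal I$ and a function $\phi\in W^{2,\infty}$, with $\phi=\dot\phi=0$ at $t_1$ and $t_2$, such that $\ddot\phi=\alpha$ on $\mathcal I$ and $\ddot\phi=\beta$ elsewhere.*

*(ii) Let $\chi\in W^{2,\infty}$ satisfy $\ddot\chi\le0$ on a subinterval and $\ddot\chi\ge0$ elsewhere. If its tangent lines at $t_1$ and $t_2$ are nonnegative on $[t_1,t_2]$, then $\chi\ge0$. In particular, $\phi\ge0$ in (i).*

**Proof:** (i) Let $d\mu=(\beta-\alpha)\,dt$, with total mass $\bar\mu$, and let $c=\int\beta\,dt\le\bar\mu$. The end conditions amount to
$$\mu(\mathcal I)=c,\qquad \int_{\mathcal I}t\,d\mu=\int t\,\beta\,dt. \tag{11}$$
Let $\tau(\sigma)$ be the first time at which $\mu([t_1,\tau])=\sigma$. For $0\le\sigma\le\bar\mu-c$, the interval $[\tau(\sigma),\tau(\sigma+c)]$ has mass $c$. Its first moment is $\int_\sigma^{\sigma+c}\tau(\sigma')\,d\sigma'$, which is continuous in $\sigma$. Among the measures of mass $c$ dominated by $\mu$, the leftmost of these intervals gives the least first moment and the rightmost gives the greatest. Since $\beta\,dt$ is such a measure, (11) holds for some $\sigma$.

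(ii) On each outer interval, $\chi$ is convex and lies above the corresponding tangent line. On the middle interval, it is concave with nonnegative end values. ∎

We say that $\mathcal P$ has the *segment property* if, for every $(t^*,p^*)$, there are a neighborhood $\mathcal N$, a unit vector $e$ and a number $\delta>0$ such that
$$(t,q)\in\mathcal N,\quad q\in\mathcal P(t),\quad 0\le\sigma\le\delta\quad\Longrightarrow\quad q+\sigma e\in\mathcal P(t).$$
A fixed spherical shell of positive thickness has this property, and so does the region above any graph.

**Theorem 4** *If $d\ge k+2$ and $\mathcal P$ has the segment property, then the RCP of (10) is lossless.*

**Proof:** Let $M\in\mathcal F_R$. Theorem 2 gives a trajectory with $p(t)\in\mathcal P(t)$ and $\|u\|^2\le R$. Its final Gram matrix is the prescribed one. Since $p_f$ and $v_f$ lie in the span of the $a_i$, that matrix forces $p(t_f)=p_f$ and $\dot p(t_f)=v_f$.

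Cover the graph of $p$ by finitely many of the neighborhoods $\mathcal N$, and let $\delta_0$ be the least of their numbers $\delta$. Partition $[0,t_f]$ into intervals of length $\Delta$, where $\rho_2\Delta^2\le\delta_0$ and the graph over each interval lies in one neighborhood.

On one such interval, let $e$ be the corresponding direction. The equation $\|u(t)+\sigma e\|^2=R(t)$ has measurable roots $\alpha(t)\le0\le\beta(t)$, of modulus at most $2\rho_2$. Lemma 2 gives $\phi$ with $0\le\phi\le\rho_2\Delta^2$. Replace $p$ by $p+\phi e$. The new position lies in $\mathcal P(t)$, the position and velocity at the partition points are unchanged, and the new control has squared norm exactly $R$. The result is feasible for (10) and has the cost of $M$. ∎

Obstacles placed without symmetry require $d$ reference vectors, so Condition 1 fails. It can be replaced by a separation condition. Take $a_i=e_i$ for $i=1,\dots,d$, write $p=(y,z)\in\mathbb R^{d-1}\times\mathbb R$, and let
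$$\mathcal P(t)=\{(y,z):\ (z-c_j(t))^2\ge\psi_j(t,y)\ \text{ for all }j\in J\}. \tag{12}$$
The index set $J$ is arbitrary, and each $\psi_j(t,y)+\|y\|^2$ is a finite convex function of $y$. The set $\mathcal C(t)$ is given by
$$\|p\|^2-2c_jz+c_j^2\ \ge\ \psi_j(t,y)+\|y\|^2,$$
which is convex in $(\|p\|^2,y,z)$. The exterior of any moving ball has this form, with $c_j$ the height of its center.

Let $z^0(t)$ and $z^f(t)$ be the heights along the solutions of $\ddot p=w$ that pass through the initial and the final state, respectively.

**Theorem 5** *Let $\mathcal P$ be given by (12). Suppose that there is a function $b$ with $\ddot b=e_d^Tw$ and*
$$c_j(t)\le b(t)\le\min\{z^0(t),z^f(t)\}\qquad\text{for all }j\in J,\ t\in[0,t_f]. \tag{13}$$
*Then the RCP of (10) is lossless, and the recovered trajectory can be chosen with $z\ge b$.*

**Proof:** We realize the relaxed solution with two extra dimensions, and then replace the motion in those dimensions by additional height.

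Let $M\in\mathcal F_R$. Since $r=d+2$, Theorem 2 applies in $\mathbb R^{d+2}$. It gives a trajectory $(y,z,\eta)$, with $\eta\in\mathbb R^2$, and a control $(u_y,u_z,\ddot\eta)$ such that
$$\|u_y\|^2+u_z^2+\|\ddot\eta\|^2\le R,\qquad (z-c_j)^2+\|\eta\|^2\ge\psi_j(t,y). \tag{14}$$
As in Theorem 4, the end conditions hold for $(y,z)$, and $\eta=\dot\eta=0$ at both ends.

Let $\kappa=(R-\|u_y\|^2)^{1/2}$. Apply Lemma 2(i) on $[0,t_f]$ with $\alpha=-\kappa-u_z$ and $\beta=\kappa-u_z$, and set $\hat z=z+\phi$. The vertical control $\hat u_z$ of $\hat z$ equals $-\kappa$ on $\mathcal I$ and $\kappa$ elsewhere. Hence $(y,\hat z)$ satisfies the end conditions, and its control has squared norm $R$. It remains to check (12).

For a unit vector $(\lambda_0,\lambda)\in\mathbb R\times\mathbb R^2$, let
$$\chi=(\hat z-b)-\lambda_0(z-b)-\lambda^T\eta .$$
Then $\ddot\chi=\hat u_z-\lambda_0u_z-\lambda^T\ddot\eta$, and (14) gives $|\lambda_0u_z+\lambda^T\ddot\eta|\le\kappa$. Thus $\ddot\chi\le0$ on $\mathcal I$ and $\ddot\chi\ge0$ elsewhere. The tangent lines of $\chi$ at the two ends are $(1-\lambda_0)(z^0-b)$ and $(1-\lambda_0)(z^f-b)$, which are nonnegative by (13). Lemma 2(ii) gives $\chi\ge0$.

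Since the unit vector was arbitrary, $\hat z-b\ge\|(z-b,\eta)\|$. Adding $b-c_j\ge0$ and using the triangle inequality gives
$$\hat z-c_j\ge\|(z-c_j,\eta)\|.$$
Together with (14), this proves (12). ∎

The next corollary specializes this result to soft landing.

**Corollary 3** *In (10), let $w=-ge_d$ with $g\ge0$, let $p_f=v_f=0$, and let the initial height and vertical velocity be $z_0\ge0$ and $\dot z_0$. Choose*
$$D\ge\tfrac12gt_f^2+\max\{0,\,-z_0-t_f\dot z_0\}.$$
*Let the position constraints be $z\ge f_j(y)$ for $j\in J$, where $f_j\ge-D$ and*
$$\|y\|^2+(f_j(y)+D)^2\ \text{ is convex}. \tag{15}$$
*Then the RCP defined by $c_j=-D$ and $\psi_j=(f_j+D)^2$ is a lossless relaxation of this landing problem.*

**Proof:** Every landing trajectory satisfies (12), so the RCP is a relaxation. Let $b(t)=-D+\frac12gt(t_f-t)\ge-D$. The functions $z^0-b$ and $z^f-b$ are affine, and by the choice of $D$ they are nonnegative at $t=0$ and $t=t_f$. Hence (13) holds. Theorem 5 gives a trajectory with $(z+D)^2\ge(f_j+D)^2$ and $z+D\ge0$, that is, with $z\ge f_j(y)$. ∎

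Finally, we let the final time vary. The set of feasible final times need not be an interval, so we approach its minimum from below, in the manner of [7].

Let $A,B,\mathcal K$ be given on $[0,\bar t\,]$, with $\operatorname{tr}R$ uniformly bounded on $\mathcal K(t)$, and let $\mathcal E$ be fixed. Since $\|S\|^2\le\operatorname{tr}Q\operatorname{tr}R$, Gronwall's inequality gives a constant $C>0$ such that $\|\dot Q\|\le C$ along all moment trajectories that satisfy the path constraint. Let $\delta(\tau)$ be the infimum of $\operatorname{dist}(Q(\tau),\mathcal E)$ over such trajectories on $[0,\tau]$. Computing $\delta(\tau)$ is a convex problem.

**Corollary 4** *Suppose that the RCP is feasible for some $t_f\le\bar t$. The sequence $\tau_0=0$, $\tau_{i+1}=\tau_i+\delta(\tau_i)/C$ increases to the least final time $\tau^*$ for which the RCP is feasible. If the RCP is lossless for $t_f=\tau^*$, then $\tau^*$ is the minimum time of the OCP.*

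**Proof:** If $t_f$ is feasible and $\tau\le t_f$, restricting a feasible solution to $[0,\tau]$ shows that $\delta(\tau)\le C(t_f-\tau)$. By induction, no $\tau_i$ exceeds any feasible $t_f$. Hence $\tau_i$ has a limit $\tau^*$, and $\delta(\tau_i)\to0$.

Choose moment trajectories on $[0,\tau_i]$ that satisfy the path constraint and whose final distances to $\mathcal E$ tend to zero. Extend them to $[0,\tau^*]$ with $S=0$ and $R=0$. A subsequence converges weakly in $L^2$, with $Q$ converging uniformly. By Mazur's lemma, the limit satisfies the closed convex pointwise constraints on each $[0,\tau]$ with $\tau<\tau^*$. It is therefore feasible for $t_f=\tau^*$. The last claim follows from Theorem 1 and Definition 1. ∎

**Remark 3** *On minimum fuel:* The integrand $\|u\|=\sqrt R$ is concave in $R$, so these results do not convexify it. They do give a global bound. For $0<\rho_1\le\sigma\le\rho_2$,
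$$\frac{\sigma^2+\rho_1\rho_2}{\rho_1+\rho_2}\ \le\ \sigma\ \le\ \frac{\sigma^2+\rho_1\rho_2}{2\sqrt{\rho_1\rho_2}} .$$
Hence the minimum energy trajectory uses at most $(\rho_1+\rho_2)/(2\sqrt{\rho_1\rho_2})$ times the least possible fuel for the same $t_f$. For the ratio $\rho_2/\rho_1=4$ used in [1], this factor is $5/4$.

## 5 Examples

The examples are analytical, and no numerical experiments are reported.

The first example is soft landing in $\mathbb R^3$. Condition (15) holds for the glide slope cone $f(y)=\gamma\|y\|$, $\gamma\ge0$, of [1]. For a $C^2$ terrain with $f>-D$, half the Hessian of the function in (15) is $I+\nabla f\nabla f^T+(f+D)\nabla^2f$. Hence it suffices that
$$\nabla^2f\succeq-\frac{I}{f+D}.$$
For a lunar descent with $g=1.62$ m/s², $t_f=30$ s, $z_0=500$ m and $\dot z_0=-15$ m/s, we may take $D=729$ m. Corollary 3 then covers every $C^2$ terrain with $|f|\le100$ m whose second directional derivatives are at least $-1/829$ m⁻¹. One such terrain is $f=50(1-\cos(y_1/210))$, which places the target between ridges 100 m high. The terrain, the glide slope and both thrust bounds may all be active on arbitrary sets of times.

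A sharp summit is covered by Theorem 4 instead. For a target at the tip of a cone of half-angle $\vartheta\in(0,\pi/2]$, the constraint is $-e_3^Tp\le\cos\vartheta\,\|p\|$. It is convex in $(\|p\|^2,e_3^Tp)$, and $k=1$.

The second example is a rendezvous in field-free space around a body at the origin. The spacecraft must stay in a shell $r_1\le\|p\|\le r_2$, with $0<r_1<r_2$, and come to rest at a point $a$. The state vectors are $p,v,a$, so $r=d=3$. By Theorem 4, the problem with annular thrust is solved exactly, for every initial state, by the $4\times4$ RCP displayed in Section 3.

If $\rho_1=0$ and $\ell_0$ is nondecreasing, Corollary 1 also allows the constraints
$$v_{\min}(t)\le\|v\|\le v_{\max},\qquad \|p+\tau v\|\ge r_1\ \ \forall\tau\in[0,\tau_s],\qquad \|(1-\sigma)p+\sigma a\|\ge r_1\ \ \forall\sigma\in[0,1].$$
These express a speed range, passive safety after an engine failure, and an unobstructed view of the destination. All are linear in $Q$. By Corollary 2, a local minimizer of this problem is global if $\det(p,v,a)\ne0$ before arrival.

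The last example concerns paths of bounded curvature, with $\dot p=v$, $\dot v=u$, $\|v\|=1$, $\|u\|\le1$, and prescribed end points and tangents. Sussmann [18] classified the candidate shortest paths in $\mathbb R^3$, and Mittenhuber [17] showed that the problem in higher dimensions reduces to this case. The state vectors are $p-p_f$, $v$ and $v_f$, so $r=3$. By Corollary 1, the existence of a spatial path of given length is a convex feasibility problem. Corollary 4 gives the shortest length.

In the plane, $d<r$ and the relaxation can fail. Let $0<\vartheta<\pi/2$ and $t_f=2\pi\sin\vartheta$, and consider the helix with velocity
$$v(t)=\big(\sin\vartheta\cos(t/\sin\vartheta),\ \sin\vartheta\sin(t/\sin\vartheta),\ \cos\vartheta\big).$$
Its end data lie in a plane, so the RCP of the corresponding planar problem is feasible. Any path with these data has a periodic velocity with mean $\bar v=\cos\vartheta\,e_3$. Wirtinger's inequality gives
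$$\sin^2\vartheta=\frac1{t_f}\int_0^{t_f}\|v-\bar v\|^2dt\ \le\ \frac{\sin^2\vartheta}{t_f}\int_0^{t_f}\|u\|^2dt\ \le\ \sin^2\vartheta .$$
Equality forces $v-\bar v$ to be a first harmonic traversed at unit speed. Thus $v$ traces a circle of radius $\sin\vartheta<1$, which is impossible for a planar path with $\|v\|=1$.

## 6 Conclusions

Non-convex state constraints can be convexified without loss when they are convex in the invariant second moments, the problem is monotone in the control moment, and some orbit of the symmetry group spans the state space. For rotation-invariant problems the orbit condition is $d\ge r$. This threshold is sharp both for the relaxation and, unless P = NP, for polynomial time approximation.

For the double integrator with position constraints, the result extends to annular thrust, and to obstacles without symmetry under a separation condition. This gives exact convex formulations of minimum energy rendezvous around a keep-out sphere and of minimum energy landing over gently curved non-convex terrain. The exact fuel cost, narrow thrust pointing cones and arbitrary rough terrain remain outside these results.
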